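# A truncation proof of the optimality system for bilevel learning in nonlocal image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Karush–Kuhn–Tucker system obtained by D'Elia, De los Reyes and Miniguano-Trujillo for learning a spatially dependent fidelity weight in a nonlocal denoising model. The original argument relies on the regularity theory of obstacle problems. We replace that theory by one truncated test function, which produces the square integrable multipliers and also shows that the boundary multipliers vanish. Differentiability of the solution operator follows from an algebraic identity. The same identity yields the optimality system for the weights of the nonlocal means kernel, and the existence of optimal weights without a finite-dimensionality assumption.

## 1. Introduction

Nonlocal denoising methods restore a pixel by comparing it with other pixels whose surroundings look alike, which makes them well suited to textured images [2]. In their variational form [12], the restored image minimizes the sum of a nonlocal energy and a fidelity term. The result depends on the weight $\lambda$ of the fidelity term and on the weights $w$ inside the kernel.

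Such parameters can be learned from examples by bilevel optimization; see [6, 16] for local models and [3] for spatially dependent weights. D'Elia, De los Reyes and Miniguano-Trujillo [7] developed this approach for nonlocal models, and related problems were later studied in [5, 15, 17]. The central result of [7], its Theorem 3.4, is an optimality system for $\lambda\in H^1(\Omega)$ subject to $0\le\lambda\le\Lambda$, with multipliers in $L^2(\Omega)$ and $H^{1/2}(\partial\Omega)$. Its proof has two parts. First, the solution operator is differentiated by bounding difference quotients, extracting a weak limit, identifying it, and proving strong convergence. This leads to a variational inequality whose multiplier is at first only a functional on $H^1(\Omega)$. Second, an $H^2$ regularity theorem for bilateral obstacle problems is quoted from [19] in order to represent this functional by functions. The later optimality system in [17] concerns scalar $\lambda$, for which the second difficulty does not arise.

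In this paper we prove the theorem without weak compactness, obstacle theory or elliptic regularity. We test the variational inequality with the truncation of $\lambda+t\varphi$ to $[0,\Lambda]$, where $\varphi\in H^1(\Omega)$ is arbitrary. This function is within $t|\varphi|$ of $\lambda$, and truncation does not increase the Dirichlet integral. These two facts bound the multiplier in terms of the $L^2$ norm of $\varphi$, so the Riesz theorem represents it by a function. Both constraints and the boundary condition are handled in this one step. We also recover the other existence, differentiability and optimality theorems of [7]. Some conclusions become stronger: the boundary multipliers are zero, both solution operators are Fréchet differentiable, and optimal kernel weights exist in every closed subspace of $L^2$.

Square integrability of obstacle multipliers is classical, and so is truncation as a tool. Brézis and Stampacchia [1] and Gustafsson [14] obtain the former by solving auxiliary problems. Gigli and Mosconi [10] derive the Lewy–Stampacchia inequalities from submodularity, using an auxiliary functional for each obstacle. These results allow general obstacles, whereas we exploit the fact that the bounds in [7] are constant. Closest to our argument is the familiar removal of a sign constraint by taking positive parts [18, Chapter 1], [9, Chapter 5], which is akin to exact penalization [4, §2.4]. A homogeneous Neumann condition for the optimal weight appears in [3] for a local model. The maximum principle that we need for the state is recorded in [17, Theorem 2.2] for scalar $\lambda>0$. Our contribution is the short route from these elementary ideas to the full theorem of [7].

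Section 2 fixes the setting and contains the perturbation identity. Section 3 treats the fidelity weight; Theorems 3.1–3.4 correspond to the theorems with the same numbers in [7], and Theorem 3.4 is the main result. Section 4 treats the kernel weights.

## 2. Preliminaries on nonlocal denoising

Let $\Omega\subset\mathbb R^d$ be a bounded domain. In statements involving $\Gamma=\partial\Omega$ we take $\Omega$ to be Lipschitz, so that traces and normal derivatives make sense. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and use $\|\cdot\|$ also for the operator norm.

The projection $P_I:\mathbb R\to I$ onto a compact interval is 1-Lipschitz. We use the standard truncation rule [11, Lemma 7.6]:
$$
v\in H^1(\Omega)\quad\Longrightarrow\quad P_Iv\in H^1(\Omega)\ \text{ and }\ |\nabla P_Iv|\le|\nabla v|\ \text{ a.e.}\tag{2.1}
$$

### 2.1. The nonlocal energy

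For an interaction radius $\varepsilon>0$, let
$$
D=\Omega\cup\Omega_I=\{y\in\mathbb R^d:\ |x-y|_\infty\le\varepsilon\text{ for some }x\in\Omega\}.
$$
States and test functions vanish on the interaction domain $\Omega_I=D\setminus\Omega$. We regard them as elements of $L^2(\Omega)$ extended by zero. For a symmetric measurable kernel $\gamma$ on $D\times D$, set
$$
(u,v)_\gamma=\int_D\int_D\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)\gamma(x,y)\,dy\,dx .
$$
When this form is bounded on $L^2(\Omega)$, it defines a self-adjoint operator $K_\gamma$ through $(K_\gamma u,v)=(u,v)_\gamma$. In particular, for a bounded symmetric kernel $\kappa$ of any sign,
$$
K_\kappa v(x)=2\int_D\big(v(x)-v(y)\big)\kappa(x,y)\,dy,\qquad \|K_\kappa\|\le4|D|\,\|\kappa\|_\infty.\tag{2.2}
$$

In Section 3 we work, as [7] does, with a kernel $\gamma\ge0$ whose energy norm is equivalent to the $L^2$ norm:
$$
c_0\|v\|^2\le(v,v)_\gamma\le c_1\|v\|^2\qquad\forall v\in L^2(\Omega),\tag{2.3}
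$$
where $c_0,c_1>0$. Thus the spaces $V_c$ and $L^2_c$ of [7] are both identified with $L^2(\Omega)$. The equivalence is taken there from [8]. For completeness, we verify it by the usual translation argument.

**Lemma 2.1.** *Let $\gamma\ge0$ be symmetric with $\sup_x\int_D\gamma(x,y)\,dy<\infty$. Suppose that $\gamma(x,y)\ge\gamma_0>0$ for $|x-y|_\infty\le\delta$, where $0<\delta\le\varepsilon$. Then (2.3) holds.*

*Proof.* The upper bound follows from $(a-b)^2\le2a^2+2b^2$. For the lower bound, fix an integer $N>2\operatorname{diam}(\Omega)/\delta$ and let $R=\{\tau:\delta/2\le|\tau|_\infty\le\delta\}$. If $\tau\in R$, then $v(\cdot+N\tau)$ vanishes on $\Omega$, so
$$
\|v\|\le\|v(\cdot+N\tau)-v\|_{L^2(\mathbb R^d)}\le N\|v(\cdot+\tau)-v\|_{L^2(\mathbb R^d)}.
$$
If $v(x+\tau)\ne v(x)$, both points lie in $D$. Squaring and integrating over $R$ therefore gives $\gamma_0|R|\,\|v\|^2\le N^2(v,v)_\gamma$. ∎

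For bounded images and integrable patch weights, the lemma covers the Yaroslavsky, nonlocal means and combined kernels of [7]. Each of them lies between two positive constants on $|x-y|_\infty\le\varepsilon$.

### 2.2. The denoising model and the loss

Let $f\in L^\infty(\mathbb R^d)$ be the noisy image, extended outside $\Omega$, for instance by zero. Put $M=\|f\|_\infty$. For $\mu>0$ and $0\le\lambda\in L^\infty(\Omega)$, the denoising problem is
$$
\min_{u\in L^2(\Omega)}\ \mathcal E(u,\lambda)=\frac\mu2(u,u)_\gamma+\frac12\int_\Omega\lambda(u-f)^2\,dx.\tag{2.4}
$$

The loss $\ell:L^2(\Omega)\to\mathbb R$ is convex and continuous. Hence it is locally Lipschitz and bounded below on bounded sets. The optimality systems contain $\nabla\ell(u)$, and for these we assume that the Gâteaux derivative exists at the optimal state $u$. Local Lipschitz continuity then gives the chain rule
$$
u_t=u+tz+o(t)\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad\ell(u_t)=\ell(u)+t(\nabla\ell(u),z)+o(t).\tag{2.5}
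$$

All dependence on parameters will be controlled by the following form of the resolvent identity.

**Lemma 2.2.** *Let $A,\tilde A$ be bounded self-adjoint operators on $L^2(\Omega)$ with $A,\tilde A\ge\alpha>0$. Let $Au=b$ and $\tilde A\tilde u=\tilde b$, and define the residual $r=\tilde Au-\tilde b$. Then*
$$
\|\tilde u-u\|\le\alpha^{-1}\|r\|,\qquad\|\tilde u-u+A^{-1}r\|\le\alpha^{-2}\|\tilde A-A\|\,\|r\|.
$$

*Proof.* Both inverses have norm at most $\alpha^{-1}$, and
$$
\tilde u-u=-\tilde A^{-1}r,\qquad \tilde u-u+A^{-1}r=A^{-1}(\tilde A-A)\tilde A^{-1}r.\qquad∎
$$

## 3. Optimization with respect to the fidelity weight

We first bound and differentiate the solution of (2.4), and then derive the optimality system. Throughout this section (2.3) holds and $\alpha=\mu c_0/2$.

### 3.1. Lower-level problem

The set
$$
\mathcal V=\{\lambda\in L^\infty(\Omega):\operatorname{ess\,inf}\lambda>-\alpha\}
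$$
is the open $\alpha$-neighbourhood of the nonnegative functions in $L^\infty(\Omega)$. For $\lambda\in\mathcal V$, the operator $A_\lambda=\mu K_\gamma+\lambda$ satisfies $A_\lambda\ge\alpha$. We define the solution operator by
$$
S(\lambda)=A_\lambda^{-1}(\lambda f).
$$

**Theorem 3.1.** *If $0\le\lambda\in L^\infty(\Omega)$, then $u=S(\lambda)$ is the unique solution of (2.4), and $|u|\le M$ a.e.*

*Proof.* The first claim follows from the identity
$$
\mathcal E(v,\lambda)=\mathcal E(u,\lambda)+\tfrac12\big(A_\lambda(v-u),v-u\big).
$$
The map $P_{[-M,M]}$ is 1-Lipschitz and fixes $0$ and $f$. Applying it to $u$ thus preserves the zero extension and increases neither $|u(x)-u(y)|$ nor $|u-f|$. Hence $P_{[-M,M]}u$ is also a minimizer, and so it equals $u$. ∎

Let $\lambda,\lambda+h\in\mathcal V$ and $u=S(\lambda)$. The residual of $u$ in the equation for $\lambda+h$ is $r=h(u-f)$. Lemma 2.2 gives
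$$
\|S(\lambda+h)-u\|\le\alpha^{-1}\|h(u-f)\|,\tag{3.1}
$$
$$
\big\|S(\lambda+h)-u+A_\lambda^{-1}\big(h(u-f)\big)\big\|\le\alpha^{-2}\|h\|_\infty^2\|u-f\|.\tag{3.2}
$$

### 3.2. Bilevel problem

Given $\beta,\Lambda>0$, the learning problem is
$$
\min_{\lambda\in\mathcal C}\ j(\lambda)=\ell(S(\lambda))+\frac\beta2\|\lambda\|_{H^1(\Omega)}^2,\qquad
\mathcal C=\{\lambda\in H^1(\Omega):0\le\lambda\le\Lambda\text{ a.e.}\}.\tag{3.3}
$$
The following existence result is not needed for the optimality system.

**Theorem 3.2.** *Problem (3.3) has a solution.*

*Proof.* By Theorem 3.1, $\ell\circ S$ is bounded below on $\mathcal C$, so a minimizing sequence $(\lambda_n)$ is bounded in $H^1(\Omega)$. A subsequence converges to some $\lambda\in\mathcal C$ weakly in $H^1(\Omega)$ and, by Rellich's theorem on balls, almost everywhere. By (3.1) and dominated convergence, $S(\lambda_n)\to S(\lambda)$ in $L^2(\Omega)$. Hence $j(\lambda)\le\liminf j(\lambda_n)$. ∎

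### 3.3. Differentiability of the solution operator

**Theorem 3.3.** *The map $S:\mathcal V\subset L^\infty(\Omega)\to L^2(\Omega)$ is locally Lipschitz and Fréchet differentiable. For $u=S(\lambda)$ and $h\in L^\infty(\Omega)$, the derivative $z=S'(\lambda)h$ is the unique solution of*
$$
\mu(z,\psi)_\gamma+(\lambda z,\psi)=-(h(u-f),\psi)\qquad\forall\psi\in L^2(\Omega).\tag{3.4}
$$

*Proof.* Since $\|S(\lambda)\|\le\alpha^{-1}\|\lambda\|_\infty\|f\|$, estimate (3.1) gives local Lipschitz continuity. Equation (3.4) says that $z=-A_\lambda^{-1}(h(u-f))$. This is a bounded linear function of $h$, and by (3.2) the remainder is $O(\|h\|_\infty^2)$. ∎

### 3.4. Optimality system

We now prove the main theorem. The notation $0\le a\perp b\ge0$ means that $a\ge0$, $b\ge0$ and $ab=0$ almost everywhere.

**Theorem 3.4.** *Let $\lambda$ be a local or global solution of (3.3), and let $u=S(\lambda)$. There exist $p\in L^2(\Omega)$, $\mu_\Omega^\pm\in L^2(\Omega)$ and $\mu_\Gamma^\pm\in H^{1/2}(\Gamma)$ such that*
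$$
\mu(u,\psi)_\gamma+(\lambda(u-f),\psi)=0\qquad\forall\psi\in L^2(\Omega),\tag{3.5a}
$$
$$
\mu(p,\psi)_\gamma+(\lambda p,\psi)=-(\nabla\ell(u),\psi)\qquad\forall\psi\in L^2(\Omega),\tag{3.5b}
$$
$$
\begin{aligned}
-\beta\Delta\lambda+\beta\lambda+(u-f)p&=\mu_\Omega^+-\mu_\Omega^-&&\text{in }\Omega,\\
\beta\,\partial_n\lambda&=\mu_\Gamma^+-\mu_\Gamma^-&&\text{on }\Gamma,
\end{aligned}\tag{3.5c}
$$
$$
\begin{aligned}
&0\le\mu_\Omega^+\perp\lambda\ge0,\qquad 0\le\mu_\Omega^-\perp(\Lambda-\lambda)\ge0&&\text{in }\Omega,\\
&0\le\mu_\Gamma^+\perp\lambda\ge0,\qquad 0\le\mu_\Gamma^-\perp(\Lambda-\lambda)\ge0&&\text{on }\Gamma.
\end{aligned}\tag{3.5d}
$$
*Moreover, one can take $\mu_\Gamma^+=\mu_\Gamma^-=0$.*

*Proof.* Equation (3.5a) is the definition of $u$, and (3.5b) holds for $p=-A_\lambda^{-1}\nabla\ell(u)$. Since $|u-f|\le2M$ by Theorem 3.1, we have
$$
g:=\beta\lambda+(u-f)p\in L^2(\Omega).
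$$
Define
$$
F(\varphi)=\beta(\nabla\lambda,\nabla\varphi)+(g,\varphi),\qquad\varphi\in H^1(\Omega).
$$
For $h\in\mathcal C$ and $z=S'(\lambda)(h-\lambda)$, self-adjointness and (3.4) give
$$
(\nabla\ell(u),z)=-(p,A_\lambda z)=\big((u-f)p,h-\lambda\big).
$$
By (2.5), the derivative of $j$ at $\lambda$ in the direction $h-\lambda$ is therefore $F(h-\lambda)$. Since $\mathcal C$ is convex, minimality yields
$$
F(h-\lambda)\ge0\qquad\forall h\in\mathcal C.\tag{3.6}
$$

*The multiplier is a function.* Let $\varphi\in H^1(\Omega)$ and $t>0$, and choose
$$
h=P_{[0,\Lambda]}(\lambda+t\varphi).
$$
Then $|h-\lambda|\le t|\varphi|$, because the projection is 1-Lipschitz and fixes $\lambda$. By (2.1), $h\in\mathcal C$ and
$$
2(\nabla\lambda,\nabla h-\nabla\lambda)\le\|\nabla h\|^2-\|\nabla\lambda\|^2\le2t(\nabla\lambda,\nabla\varphi)+t^2\|\nabla\varphi\|^2.
$$
Inserting these two bounds in (3.6) and dividing by $t$, we get
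$$
0\le\beta(\nabla\lambda,\nabla\varphi)+\frac{\beta t}2\|\nabla\varphi\|^2+\|g\|\,\|\varphi\|.
$$
Let $t\to0$ and apply the result to both $\varphi$ and $-\varphi$. This gives $\beta|(\nabla\lambda,\nabla\varphi)|\le\|g\|\,\|\varphi\|$, and hence $|F(\varphi)|\le2\|g\|\,\|\varphi\|$. By the Riesz theorem there is $m\in L^2(\Omega)$ such that
$$
\beta(\nabla\lambda,\nabla\varphi)+(g,\varphi)=(m,\varphi)\qquad\forall\varphi\in H^1(\Omega).\tag{3.7}
$$
Set $\mu_\Omega^\pm=\max\{\pm m,0\}$ and $\mu_\Gamma^\pm=0$.

Taking $\varphi\in C_c^\infty(\Omega)$ in (3.7) shows that $-\beta\Delta\lambda=m-g\in L^2(\Omega)$. The normal derivative is then defined in $H^{-1/2}(\Gamma)$ by Green's formula,
$$
\langle\partial_n\lambda,\varphi|_\Gamma\rangle=(\nabla\lambda,\nabla\varphi)+(\Delta\lambda,\varphi),\qquad\varphi\in H^1(\Omega),
$$
and it vanishes by (3.7). This proves (3.5c).

*Complementarity.* By (3.6) and (3.7), $(m,h-\lambda)\ge0$ for every $h\in\mathcal C$. The inequality extends to every measurable $h$ with $0\le h\le\Lambda$. Indeed, if $v_n\in C_c^\infty(\Omega)$ converge to $h$ in $L^2(\Omega)$, then so do $P_{[0,\Lambda]}v_n\in\mathcal C$. Choosing $h=\Lambda\mathbf 1_{\{m<0\}}$ gives
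$$
\int_\Omega\mu_\Omega^+\lambda\,dx+\int_\Omega\mu_\Omega^-(\Lambda-\lambda)\,dx=-(m,h-\lambda)\le0.
$$
Both integrands are nonnegative, so both vanish a.e. This is the first line of (3.5d). The second line holds because $\mu_\Gamma^\pm=0$ and the trace of $\lambda$ lies in $[0,\Lambda]$. ∎

**Remark 1.** The regularity $\lambda\in H^2(\Omega)$, which is an input to the proof in [7], can be recovered afterwards from linear theory. If $\Omega$ is convex or of class $C^{1,1}$, the weak Neumann solution of $-\Delta v+v=k$ with $k\in L^2(\Omega)$ belongs to $H^2(\Omega)$ [13, §2.2.2 and Theorem 3.2.1.3]. By (3.7), this applies to $\lambda$ with $k=(m-(u-f)p)/\beta$. On such domains, which include rectangles, $\partial_n\lambda=0$ also holds in the sense of traces.

### 3.5. Scalar fidelity weights

Suppose that $\ell(S(\lambda))$ is minimized over constants $\lambda\in[0,\Lambda]$. A minimizer exists by continuity. The computation leading to (3.6), without the Tikhonov term, gives $(u-f,p)(h-\lambda)\ge0$ for all $h\in[0,\Lambda]$. The optimality system thus consists of (3.5a), (3.5b) and
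$$
\lambda=P_{[0,\Lambda]}\big(\lambda-c\,(u-f,p)\big)\qquad\forall c>0.
$$

## 4. Optimization with respect to the kernel weights

We now fix a constant $\lambda>0$ and vary the kernel. Let $B=\{\tau:|\tau|_\infty\le\rho\}$ be the patch. For $w\in L^2(B)$, define
$$
d_w(x,y)=\int_Bw(\tau)\big(f(x+\tau)-f(y+\tau)\big)^2\,d\tau,\qquad\gamma_w=\chi\,e^{-d_w}.
$$
Here $\chi$ is either the indicator of $|x-y|_\infty\le\varepsilon$ or the constant $1$; both versions occur in [7]. The map $w\mapsto d_w$ is linear, and
$$
\|d_w\|_\infty\le4M^2|B|^{1/2}\|w\|_{L^2(B)}.\tag{4.1}
$$

### 4.1. Lower-level problem

States and test functions again vanish on $\Omega_I$. For every $w\in L^2(B)$, the kernel $\gamma_w$ is bounded, symmetric and nonnegative. Hence $A^w=\mu K_{\gamma_w}+\lambda$ is bounded and self-adjoint, with $A^w\ge\lambda$. The proof of Theorem 3.1 shows that
$$
T(w)=(A^w)^{-1}(\lambda f)
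$$
is the unique solution of (2.4) with kernel $\gamma_w$, and that $|T(w)|\le M$. If $u=T(w)$, its residual in the equation for another weight $\tilde w$ is
$$
r=\mu K_{\gamma_{\tilde w}-\gamma_w}u.\tag{4.2}
$$

### 4.2. Bilevel problem

Let $Y$ be a closed subspace of $L^2(B)$ and let $W>0$. We consider
$$
\min_{w\in\mathcal U_{ad}}\ell(T(w)),\qquad\mathcal U_{ad}=\{w\in Y:0\le w\le W\text{ a.e.}\}.\tag{4.3}
$$
The next result is proved in [7, Theorem 4.1] for finite-dimensional $Y$.

**Theorem 4.1.** *Problem (4.3) has a solution for every closed subspace $Y$.*

*Proof.* The set $\mathcal U_{ad}$ is nonempty, bounded, closed and convex. We may therefore choose a minimizing sequence with $w_n\rightharpoonup w\in\mathcal U_{ad}$ in $L^2(B)$. For each $(x,y)$, the value $d_w(x,y)$ is a bounded linear functional of $w$. Thus $\gamma_{w_n}\to\gamma_w$ pointwise, and all these kernels take values in $[0,1]$. By (2.2), the residuals (4.2) satisfy
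$$
|r_n(x)|\le4\mu M\int_D|\gamma_{w_n}(x,y)-\gamma_w(x,y)|\,dy.
$$
Dominated convergence gives $\|r_n\|\to0$. By Lemma 2.2, $T(w_n)\to T(w)$ in $L^2(\Omega)$, and so $w$ is optimal. ∎

#### 4.2.1. Differentiability of the solution operator

For fixed $w$, the linearized kernel in the direction $h$ is $\tilde\gamma_h=-\gamma_wd_h$.

**Theorem 4.2.** *The map $T:L^2(B)\to L^2(\Omega)$ is Fréchet differentiable. For $u=T(w)$, the derivative $z=T'(w)h$ is the unique solution of*
$$
\mu(z,\psi)_{\gamma_w}+\lambda(z,\psi)=-\mu(u,\psi)_{\tilde\gamma_h}\qquad\forall\psi\in L^2(\Omega).\tag{4.4}
$$

*Proof.* Equation (4.4) says that $z=-\mu(A^w)^{-1}K_{\tilde\gamma_h}u$. By (2.2) and (4.1), this is a bounded linear function of $h$. Let $s=\|h\|_{L^2(B)}\le1$. By (4.1),
$$
\gamma_{w+h}-\gamma_w=\gamma_w(e^{-d_h}-1)=\tilde\gamma_h+O(s^2)
$$
uniformly on $D\times D$. Hence (2.2) gives $\|A^{w+h}-A^w\|=O(s)$, and the residual (4.2) is $r=\mu K_{\tilde\gamma_h}u+O(s^2)$. The second estimate of Lemma 2.2 now gives $T(w+h)=u+z+O(s^2)$. ∎

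### 4.3. Optimality system

**Theorem 4.3.** *Let $w$ be a local or global solution of (4.3), and let $u=T(w)$. There exists $p\in L^2(\Omega)$ such that*
$$
\begin{aligned}
\mu(u,\psi)_{\gamma_w}+\lambda(u-f,\psi)&=0&&\forall\psi\in L^2(\Omega),\\
\mu(p,\psi)_{\gamma_w}+\lambda(p,\psi)&=-(\nabla\ell(u),\psi)&&\forall\psi\in L^2(\Omega),\\
\mu(u,p)_{\tilde\gamma_{h-w}}&\ge0&&\forall h\in\mathcal U_{ad}.
\end{aligned}\tag{4.5}
$$

*Proof.* The two equations hold with $p=-(A^w)^{-1}\nabla\ell(u)$. Let $h\in\mathcal U_{ad}$ and $z=T'(w)(h-w)$. Minimality along the segment from $w$ to $h$, together with (2.5) and (4.4), gives
$$
0\le(\nabla\ell(u),z)=-(p,A^wz)=\mu(u,p)_{\tilde\gamma_{h-w}}.\qquad∎
$$

**Remark 2.** If $Y$ consists of the constant functions, then $\tilde\gamma_{h-w}=(h-w)\tilde\gamma_1$. The inequality in (4.5) becomes
$$
w=P_{[0,W]}\big(w-c\,\mu(u,p)_{\tilde\gamma_1}\big)\qquad\forall c>0.
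$$
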